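# Candidate Lists Are Near-Optimal Summaries for Multiway Fusion of Conditionally Independent Affinities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of each pairwise affinity matrix multiway fusion needs. Each of $n$ views sees $s$ uniformly random objects out of $k$, so there are $m=ns$ observations and an object is seen $r=m/k\ge2$ times on average. Given the true identities, affinities are independent, with arbitrary known laws for true and false pairs. Each matrix is held by its own matcher. The matchers may interact freely, but may publish only $L$ bits per matrix row on average, where $1\le L\le s$. We determine the necessary redundancy $r$ up to a factor $O(\ln^4m)$. It is $1/\Delta(L/s)$, where $\Delta$ is read from the receiver operating characteristic of a single affinity. If $r\Delta\ln^2m\to0$ and $k\to\infty$, the expected $\mathrm F_1$ score of every scheme tends to zero. If $r\Delta\ge C\ln^2m$, exact recovery is possible with high probability and without interaction: each matcher publishes one candidate list, and the integer program underlying MIXER is solved to global optimality. When the recall of the top $L$ candidates is at least four times chance, $\Delta(L/s)$ is within a constant factor of that recall.

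**Index Terms:** Sensor fusion, multiway matching, communication complexity.

## I. Introduction

Deciding which observations show the same object is a basic task in mapping and tracking. With many views, the usual procedure scores the observations of every two views against each other and then reconciles the scores jointly. The score matrices are large, so they are often reduced first. Late fusion reduces each one to a matching.

Lusk, Fathian and How [1] argue that this reduction discards useful evidence. Their method, MIXER, accepts affinities that can express a match, a non-match or indecision, and it outperforms late fusion in their experiments. Their benchmark pipeline also uses a reduction, namely the ten nearest neighbors of each keypoint. This raises a question. *If only $L$ bits per row of each matrix can be kept, what should be kept, and how many additional views make up for the rest?*

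Many summaries could compete with a list. A matcher could send a sketch or a low-rank approximation. It could also wait to hear from other pairs of views and spend its bits on the associations still in doubt. We show that, for conditionally independent affinities and uniformly random views of equal size, none of these strategies saves more than a polylogarithmic factor in the number of views. The contributions, all within this model, are:

- A lower bound for every pair of affinity laws, every budget $L\ge1$ and any number of rounds. It covers both partial and full visibility.
- A one-round list scheme that meets the bound up to $O(\ln^4m)$, using the global optimum of the integer program in [1].
- Explicit tradeoffs in terms of retrieval recall and for three-valued and Gaussian affinities, and a lower bound for fusion with limited memory.

### A. Related Work

**Multiway matching.** Guarantees for permutation synchronization start from pairwise matchings with a prescribed noise model [2], [3]. Chen, Suh and Goldsmith [4] relate recovery from a given pairwise channel to divergences between its output laws, and Appendix A is a union bound of that familiar kind. Recent work gives thresholds for multi-view planted matching when all data are available [5], [6]. These results fix the data seen by the estimator, whereas we optimize over the summary as well. Like the "last matching" converses of Ameen and Hajek [7], our lower bound treats one view as unknown and the others as solved.

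**Inference under communication constraints.** The closest lower bounds are Shamir's for finding a hidden biased coordinate [8] and the distributed data processing inequality of Braverman et al. [9]. Acharya et al. [10] give a general method for interactive estimation. Garg et al. [11] treat detection of planted structures with general laws. Truncating the likelihood ratio is standard in this literature. Pensia, Jog and Loh [12] show that threshold quantizers preserve Hellinger distance up to a logarithm, and Lemma 3 is a version of this idea for rare thresholds.

Arguments that change one hidden coordinate at a time meet an obstacle here. When every object is visible, each label in a view is determined by the other labels. We therefore add many decoy labels at once and control their joint effect by reverse hypercontractivity. The use of that tool for converses is due to Liu, van Handel and Verdú [13], and its tensorization is standard [14]. Our one-coordinate estimate is related to the Hellinger bounds on contraction coefficients in [15]. Hiding a planted set among random decoys also appears in proofs of the spread lemma [16].

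## II. Problem Formulation

There are $n$ views and $k$ objects. Each view contains $s$ observations, where $2\le s\le k$. Their identities are given by independent, uniformly random injections $\pi_i:[s]\to[k]$. We write $m=ns$ for the number of observations, $p=s/k$ for the observation probability, and $r=np=m/k$ for the *redundancy*. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Affinities.** Every two views $i,j$ have an $s\times s$ block $X_{ij}=X_{ji}^\top$. Entry $(a,b)$ is *true* if $\pi_i(a)=\pi_j(b)$ and *false* otherwise. Given the labels $\pi$, the entries of the blocks with $i<j$ are independent, with law $P$ if true and $Q$ if false. These laws are known and arbitrary. In particular, an entry may be a vector of dependent attribute scores.

**Optimization problem.** A *feasible association* is a partition of the observations in which each cluster contains at most one observation from each view. We identify it with its set $A$ of associated pairs, and write $A^*$ for the ground truth. Given a symmetric $S\in[0,1]^{m\times m}$, the program in [1] minimizes $\|UU^\top-S\|_F^2$ over the cluster membership matrices $U$ of feasible associations. Since $UU^\top$ is binary, this is equivalent to

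$$
\underset{A\text{ feasible}}{\text{maximize}}\quad\sum_{e\in A}(2S_e-1).\tag{1}
$$

**Blockwise schemes.** Each block is given to a separate *matcher*. The matchers write bits on a common board. The board and a shared random seed determine who writes next and when to stop. A bit may depend on the writer's block, the board, and any randomness. A feasible association $\hat A$ is then computed from the board. Computation is unrestricted.

The scheme has *budget* $L$ if it always writes at most $\binom n2sL$ bits in total. The bits may be divided among the matchers in any way. Budget $L=\infty$ means an arbitrary estimator that sees all blocks.

**Remark 1 (Scope).** Late fusion, with any pairwise matcher and any synchronization method, has budget $\lceil\log_2(s+1)\rceil$. Re-matching every pair $T$ times, with feedback from all earlier matchings, multiplies this by $T$. An algorithm that makes $T$ passes over the blocks, retains $W$ bits after each block, and answers from its final state has budget $TW/s$.

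**Accuracy.** As in [1], accuracy is measured by the harmonic mean of precision and recall,
$$\mathrm F_1=\frac{2|\hat A\cap A^*|}{|\hat A|+|A^*|}.$$

## III. Tradeoff and Algorithm

A *test* is a function $\varphi$ of one affinity with values in $[0,1]$. It flags a true entry with probability $P\varphi=\int\varphi\,dP$ and a false entry with probability $Q\varphi$. Define

$$
\Delta(\alpha)=\sup\Big\{\big(\sqrt{P\varphi}-\sqrt{Q\varphi}\big)^2:\ Q\varphi\le\alpha\Big\}.\tag{2}
$$

By the Neyman–Pearson lemma, it suffices to consider randomized thresholds on the upper or lower tail of the likelihood ratio. We have $\Delta\le1$, and $\Delta(\alpha)=\Delta(1)$ for $\alpha\ge1$. Scaling a test gives

$$
\Delta(c\alpha)\ge c\,\Delta(\alpha),\qquad0<c\le1.\tag{3}
$$

**Theorem 1.** *In the model of Section II, let $r\ge2$ and $1\le L\le\infty$. Every blockwise scheme with budget $L$ satisfies*
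$$
\mathbb E\,\mathrm F_1\le C\Big(r\,\Delta(L/s)\ln^2m+\frac1k\Big)^{1/20}.
$$

*Proof.* See Appendix B. ∎

The proof gives each observation of one view several decoy identities whose affinities look true. A scheme with a small budget barely notices the change. Once the decoys are present, however, the true identity cannot be singled out.

**Algorithm.** A matching upper bound needs no interaction. Let $B=1+2\lceil\log_2s\rceil$. A list can be written with $B$ bits per entry and one terminating bit.

> **Algorithm 1: Candidate-list fusion**
>
> 1. Choose a test $\varphi$ with $P\varphi>0$ and $0<Q\varphi\le L/s$ that attains at least half of $\Delta(L/s)$.
> 2. Set $\psi=\varphi/(24B)$, $p_1=P\psi$, $p_0=Q\psi$ and $\zeta=(p_1-p_0)/\ln(p_1/p_0)$.
> 3. Each matcher lists each entry $e$ independently with probability $\psi(X_e)$. Let $Y_e$ indicate that $e$ is listed. If the lists do not fit on the board, stop and return singletons.
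> 4. Set $S_e=\frac12+\frac12\operatorname{sign}(p_1-p_0)(Y_e-\zeta)$ and return a global optimum of (1).

When $\Delta(L/s)>0$, positivity in Step 1 is obtained by mixing a nearly optimal test with a small amount of the constant test $L/s$.

**Theorem 2.** *In the model of Section II, let $1\le L\le s$. If $r\,\Delta(L/s)\ge C\ln^2m$, then Algorithm 1 has budget $L$ and returns $A^*$ with probability at least $1-1/m$.*

*Proof.* See Appendix A. ∎

**Remark 2 (Three modes).** The number $\zeta$ lies between $p_0$ and $p_1$, so it is at most $1/(24B)$. Listed entries thus enter (1) as near-matches or near-non-matches, and all other entries are nearly undecided. This matters. With $S_e=Y_e$, the ground truth would have negative expected objective, while the all-singleton association has objective zero.

**Computational complexity.** Forming the lists takes one test per affinity. Theorem 2 concerns the global optimum of (1). It makes no claim about polynomial time or about the local minima found by MIXER. Theorem 1 holds regardless of running time.

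## IV. Examples

### A. Retrieval Recall

Rank one true and $s-1$ false affinities by likelihood ratio, breaking ties at random. For an integer $1\le L<s$, let $\rho_L$ be the probability that the true one is among the top $L$.

**Proposition 1.** *Always $\Delta(L/s)\le2\rho_L$. If $\rho_L\ge4L/s$, then also $\Delta(L/s)\ge\rho_L/4$.*

*Proof.* Put $\alpha=L/s$ and $\mathrm{ROC}(x)=\max\{P\varphi:Q\varphi\le x\}$. On $[0,1]$ this function is concave, nondecreasing and at least $x$. The ranking orders randomized $p$-values, which are uniform under $Q$ and have distribution function $\mathrm{ROC}$ under $P$. Hence $\rho_L=\mathbb E\,\mathrm{ROC}(V)$, where $V$ is the $L$-th smallest of $s-1$ uniform variables.

Here $\mathbb EV=\alpha$ and $\mathbb EV^2\le2\alpha^2$. Jensen's inequality gives $\rho_L\le\mathrm{ROC}(\alpha)$. Since $\min(1,x)\ge x-x^2/4$,
$$\rho_L\ge\mathrm{ROC}(\alpha)\,\mathbb E\min(1,V/\alpha)\ge\tfrac12\mathrm{ROC}(\alpha).$$
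Both claims now follow from $(\sqrt{\mathrm{ROC}(\alpha)}-\sqrt\alpha)^2\le\Delta(\alpha)\le\mathrm{ROC}(\alpha)$. ∎

When $\rho_L\ge4L/s$, each object must therefore be seen about $1/\rho_L$ times, up to logarithms, and this many sightings suffice.

### B. Three-Valued Affinities

Let $P\ne Q$ be fixed laws with full support on $\{0,\frac12,1\}$. The likelihood ratio is bounded, so $\Delta(\alpha)=O(\alpha)$. By (3), $\Delta(\alpha)\ge\alpha\Delta(1)$ for $\alpha\le1$. The required redundancy is thus $s/L$ up to logarithms.

Now take $p=1$ and $s\to\infty$. With all blocks available, $O(\ln^2s)$ views suffice. Consider instead a multipass algorithm as in Remark 1 with $TW\le m\ln^{O(1)}m$, which leaves enough memory to store the answer. Its budget is $n\ln^{O(1)}m$. By Theorem 1, its expected $\mathrm F_1$ tends to zero whenever $2\le n\le s^{1/2-\epsilon}$ for a fixed $\epsilon>0$.

### C. Gaussian Affinities

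Fix $0<\beta<1$ and $0\le\lambda<1$. Let $Q=N(0,1)$, $P=N(\sqrt{2\beta\ln s},1)$ and $1\le L=s^{\lambda+o(1)}$, with $m\le s^{O(1)}$. A false positive rate $L/s$ corresponds to the threshold $(\sqrt{1-\lambda}+o(1))\sqrt{2\ln s}$. Gaussian tail estimates give
$$
\mathrm{ROC}(L/s)=s^{-\chi+o(1)},\qquad\chi=\big(\max\{0,\sqrt{1-\lambda}-\sqrt\beta\}\big)^2 .
$$
Since $\chi<1-\lambda$, the same estimate holds for $\Delta(L/s)$. For fixed $\epsilon>0$, exact recovery is possible when $r\ge s^{\chi+\epsilon}$, and $\mathbb E\,\mathrm F_1\to0$ for every scheme when $2\le r\le s^{\chi-\epsilon}$. Thus $s^{1-\beta}$ bits per row is the point at which the polynomial cost of summarizing disappears, with or without interaction.

## V. Conclusion

For conditionally independent affinities and uniformly random views, one function of the affinity laws governs the exchange between bits and views. Candidate lists attain this exchange up to $O(\ln^4m)$ when unlisted pairs are treated as nearly undecided and (1) is solved globally. We have not closed the logarithmic gap or determined what a polynomial-time solver can achieve. Affinities computed from shared descriptors are generally dependent and fall outside the model.

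## Appendix A: Analysis of Candidate Lists

We first count the associations close to the ground truth, and then apply a union bound.

**Lemma 1.** *Suppose every true cluster has at least $r/2$ observations. Each feasible $A\ne A^*$ can be assigned an integer $u\ge1$ such that $|A\triangle A^*|\ge ur/8$, with at most $m^{2u}$ associations assigned each value $u$.*

*Proof.* Call a true cluster $O$ and a cluster $O'$ of $A$ *mates* if $|O\cap O'|>\frac12\max(|O|,|O'|)$. A cluster has at most one mate. An observation is *misplaced* if its two clusters are not mates. Let $u$ count the misplaced observations. Each of them belongs to
$$|O\triangle O'|\ge\max(|O|,|O'|)-|O\cap O'|\ge r/4$$
pairs of $A\triangle A^*$. Hence $|A\triangle A^*|\ge ur/8$.

The two partitions agree on the observations that are not misplaced, so $u\ge1$. Give each misplaced observation a pointer to a member of its $A$-cluster that is not misplaced, or to the first member if there is none. The misplaced set and its pointers determine $A$. There are at most $m^{2u}$ such descriptions. ∎

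**Lemma 2.** *Given the labels, let scores $w_e$ be independent, with $\mathbb Ee^{-w_e}\le e^{-\eta}$ for true pairs and $\mathbb Ee^{w_e}\le e^{-\eta}$ for false pairs. If $\eta\le1$ and $r\eta\ge32\ln m$, then $A^*$ uniquely maximizes $\sum_{e\in A}w_e$ with probability at least $1-3m^{-2}$.*

*Proof.* Each object is seen $\mathrm{Bin}(n,p)$ times. The hypothesis of Lemma 1 therefore fails with probability at most $ke^{-r/8}\le m^{-3}$. Fix labels for which it holds. By Markov's inequality, $A$ scores at least as much as $A^*$ with probability at most $e^{-\eta|A\triangle A^*|}$. Summing over $A\ne A^*$ gives at most
$$\sum_{u\ge1}m^{2u}e^{-\eta ur/8}\le2m^{-2}.\qquad∎$$

*Proof of Theorem 2.* Let $w_e=\frac12Y_e\ln(p_1/p_0)-\frac12(p_1-p_0)$. This is a fixed positive multiple of $2S_e-1$. Put $\eta=\frac12(\sqrt{p_1}-\sqrt{p_0})^2$. For a true pair,
$$\mathbb Ee^{-w_e}=e^{(p_1-p_0)/2}\big(1-p_1+\sqrt{p_0p_1}\big)\le e^{-\eta}.$$
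The bound for a false pair is symmetric. Since $\eta\ge\Delta(L/s)/(96B)$ and $B\le8\ln m$, Lemma 2 applies when $C$ is large.

It remains to check that the lists fit. Since $sL\ge2$, the board has room for $N_0=\binom n2sL/(2B)$ entries and all terminating bits. Given the labels, the number of listed entries is a sum of independent indicators with mean at most
$$\binom n2\frac{s+sL}{24B}\le\frac{N_0}6.$$
By the Chernoff bound, it exceeds $N_0$ with probability at most $2^{-N_0}$. Also $N_0\ge m$, because $n\ge r\ge C\ln^2m$. The total failure probability is at most $3m^{-2}+2^{-m}\le1/m$. ∎

## Appendix B: The Lower Bound

We use the following standard inequality [17]. If probability measures satisfy $d\mu/d\nu\le e^M$, then

$$
\mathrm{KL}(\mu\|\nu)\le(2+M)\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2.\tag{4}
$$

It follows by integrating $x\ln x-x+1\le(2+\max\{0,\ln x\})(\sqrt x-1)^2$.

**Reductions.** By fixing its random bits, we may take the scheme to be deterministic. Put
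$$\alpha=\min(1,L/s),\qquad\bar\Delta=2\Delta(\alpha)+m^{-3},\qquad\varepsilon=r\bar\Delta\ln^2m.$$
Then $\varepsilon\le2r\Delta(L/s)\ln^2m+1/k$. We may assume that $\varepsilon$ and $1/k$ are below a small absolute constant, since otherwise Theorem 1 is trivial.

Replace $P$ and $Q$ by $(1-m^{-3})P+m^{-3}Q$ and $(1-m^{-3})Q+m^{-3}P$. There are fewer than $m^2$ entries, so $\mathbb E\,\mathrm F_1$ changes by at most $1/m$. For any test, the new values of $P\varphi$ and $Q\varphi$ lie between the old ones, and the new $Q\varphi$ is at least half the old. By (3), the new value of $\Delta(\alpha)$ is less than $\bar\Delta$. From now on $P,Q$ denote the new laws, for which
$$\ell=dP/dQ\in[m^{-3},m^3].$$

The next lemma removes the rare values at which $\ell$ is far from $1$.

**Lemma 3.** *There are a law $\tilde P$, with density $\tilde\ell\in[m^{-4},m^4]$ relative to $Q$, and a number $\tilde\kappa>0$ such that*
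$$
(\sqrt{\tilde\ell}-1)^2\le\tilde\kappa,\qquad\alpha\tilde\kappa\le C\bar\Delta\ln m,\qquad\mathrm{KL}(P\|\tilde P)\le C\bar\Delta\ln^2m.
$$
*If $\alpha=1$, then also $\mathrm{KL}(P\|Q)\le C\bar\Delta\ln^2m$.*

*Proof.* Put $h=(\sqrt\ell-1)^2\le m^3$ and $\kappa=\bar\Delta/\alpha\ge m^{-3}$. For $v\ge\kappa$, let $T$ be either $\{\sqrt\ell>1+\sqrt v\}$ or $\{\sqrt\ell<1-\sqrt v\}$. If $Q(T)>0$, the test $\min(1,\alpha/Q(T))\mathbf 1_T$ shows that
$$v\min(Q(T),\alpha)<\bar\Delta.$$
Since $v\alpha\ge\bar\Delta$, the minimum is $Q(T)$. Thus $Q(h>v)\le2\bar\Delta/v$, and
$$
\theta:=\mathbb E_Q[h;\,h>\kappa]=\kappa Q(h>\kappa)+\int_\kappa^\infty Q(h>v)\,dv\le2\bar\Delta(1+6\ln m)\le\tfrac14 .
$$

Let $\ell_0$ equal $\ell$ where $h\le\kappa$, and $1$ elsewhere. Put $z=\mathbb E_Q\ell_0$ and $\tilde\ell=\ell_0/z$. In $L^2(Q)$ we have $\|\sqrt\ell-\sqrt{\ell_0}\|=\sqrt\theta$. Hence
$$|\sqrt z-1|\le\sqrt\theta\le\tfrac12,\qquad\|\sqrt\ell-\sqrt{\tilde\ell}\|\le2\sqrt\theta.$$
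It follows that $\tilde\ell\in[m^{-4},m^4]$ and $\ell/\tilde\ell\le m^4$, so (4) gives the bound on $\mathrm{KL}(P\|\tilde P)$. Moreover $|\sqrt{\tilde\ell}-1|\le2(\sqrt\kappa+\sqrt\theta)$, so $\tilde\kappa=8(\kappa+\theta)$ works. The last claim follows from (4) and $\mathbb E_Qh\le\kappa+\theta$. ∎

We now show that a random set of decoys cannot make an event much less likely than it is on average over the decoys.

**Lemma 4.** *Let $0<\delta\le\frac12$, $M=4\ln m$ and $R=(1-\delta)Q+\delta\tilde P$. Suppose that $\gamma:=128(2+M)\delta\tilde\kappa\le1$. Let $\Xi$ contain each element of $[N]$ independently with probability $\delta$. Let $R_\Xi$ be the product law with factors $\tilde P$ on $\Xi$ and $Q$ elsewhere. Then every $[0,1]$-valued function $f$ of $N$ affinities satisfies*
$$
\mathbb E_\Xi\ln R_\Xi f\ge(1+\gamma)\ln R^{\otimes N}f .
$$
*In addition, $\mathrm{KL}(Q\|R)\le8\delta^2\tilde\kappa$.*

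*Proof.* Put $q=1/(1+\gamma)\in[\frac12,1)$. Since $f^q\ge f$, it suffices to prove
$$
\mathbb E_\Xi\ln R_\Xi f\ge q^{-1}\ln R^{\otimes N}(f^q).\tag{5}
$$
By a limiting argument, we may take $f$ bounded away from zero.

First let $N=1$. Inequality (5) is invariant under scaling, so assume $Rf=1$. Put $g=\sqrt f$ and take norms in $L^2(R)$. With $J=dR/dQ=1-\delta+\delta\tilde\ell$, define
$$v_0=\sqrt{(1-\delta)/J},\qquad v_1=\sqrt{\delta\tilde\ell/J}.$$
Then $(\|v_0\|^2,\|v_1\|^2)=(1-\delta,\delta)$ and $(\|gv_0\|^2,\|gv_1\|^2)=((1-\delta)Qf,\delta\tilde Pf)$ are probability vectors. Both $dQ/dR$ and $d\tilde P/dR$ are at least $e^{-M}$, and hence so are $Qf$ and $\tilde Pf$. Applying (4) to the two vectors gives
$$
-(1-\delta)\ln Qf-\delta\ln\tilde Pf\le(2+M)\sum_{t=0,1}\big(\|gv_t\|-\|v_t\|\big)^2.\tag{6}
$$

The vector $(\sqrt{1-\delta},\sqrt{\delta\tilde\ell})$ is within $\sqrt{\delta\tilde\kappa}$ of the unit vector $(\sqrt{1-\delta},\sqrt\delta)$. Its normalization $(v_0,v_1)$ is within twice that distance. So each $v\in\{v_0,v_1\}$ varies by at most $\omega=4\sqrt{\delta\tilde\kappa}$. With $c=\inf v$, we have $0\le v^2-c^2\le2\omega v$. Since $R(g^2)=1$, Cauchy–Schwarz gives
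$$
\big|\|gv\|^2-\|v\|^2\big|=\Big|\int(g^2-1)(v^2-c^2)\,dR\Big|\le2\omega\|g-1\|\big(\|gv\|+\|v\|\big).
$$
The right side of (6) is therefore at most $\gamma\|g-1\|^2$.

On the other hand, Hölder's inequality gives $R(f^q)\le(Rg)^{2(1-q)}$. Thus
$$q^{-1}\ln R(f^q)\le2\gamma\ln Rg\le-2\gamma(1-Rg)=-\gamma\|g-1\|^2.$$
This proves (5) for $N=1$.

For $N>1$, put $\Xi'=\Xi\cap[N-1]$ and $F_{\Xi'}(x)=R_{\Xi'}f(\cdot,x)$. Use in turn the case $N=1$, Hölder's inequality for geometric means, and induction:
$$
q\,\mathbb E\ln R_\Xi f\ \ge\ \mathbb E\ln R(F_{\Xi'}^q)\ \ge\ \ln R\big(e^{q\,\mathbb E\ln F_{\Xi'}}\big)\ \ge\ \ln R^{\otimes N}(f^q).
$$

Finally, bounding the divergence by the $\chi^2$ divergence and using $J\ge\frac12$,
$$
\mathrm{KL}(Q\|R)\le\mathbb E_Q\frac{(J-1)^2}{J}\le2\delta^2\tilde\kappa\,\mathbb E_Q(\sqrt{\tilde\ell}+1)^2\le8\delta^2\tilde\kappa.\qquad∎
$$

**The decoy experiment.** Set $d=\min(\varepsilon^{-2/5},k/2)\ge1$ and $\delta=d/k$. Since $1/k\le\alpha$, Lemma 3 gives $\gamma\le Cd\varepsilon\le1$, so Lemma 4 applies.

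Fix a view $i$. Let $\Xi$ contain each pair in $[s]\times[k]$ independently with probability $\delta$, independently of the labels. The set of *candidate labels* is
$$G=\Xi\cup\{(a,\pi_i(a)):a\in[s]\}.$$
In the *real experiment*, $\Xi$ is drawn but has no effect on the blocks. The *decoy experiment* changes only the blocks involving view $i$, whose entries remain conditionally independent.

- If $L\le s$, entry $(a,b)$ of $X_{ij}$ has law $\tilde P$ when $(a,\pi_j(b))\in G$, and law $Q$ otherwise. Let $\tau$ be the final board.
- If $L>s$, all these entries have law $Q$. Let $\tau$ be the entire input.

In either decoy experiment, $\tau$ and the labels of the other views are jointly independent of $\pi_i$ given $G$. Let $K_i$ be the divergence $\mathrm{KL}(\text{real}\,\|\,\text{decoy})$ between the two laws of $(\pi,\Xi,\tau)$.

**Lemma 5.** $\ \frac1m\sum_iK_i\le Cd^2\varepsilon$.

*Proof.* A block has $ps$ true entries on average. If $L>s$, then $K_i\le rs\,\mathrm{KL}(P\|Q)$, and Lemma 3 gives the claim.

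Let $L\le s$. Each written bit restricts only the writer's block. The inputs producing a board $\tau$ therefore form a product set $\prod_{\{i,j\}}\mathcal B_{ij}^\tau$. Given $\pi$, let $\mu_{ij}$ be the real law of $X_{ij}$ and let $\nu_{ij}^\Xi$ be its law in the decoy experiment for view $i$. Put $\bar\nu_{ij}=\mathbb E_\Xi\nu_{ij}^\Xi$.

Distinct false entries of a block correspond to distinct pairs $(a,\pi_j(b))$, so they become decoys independently. Hence $\bar\nu_{ij}$ is a product law, with factors $\tilde P$ on true entries and $R$ on false entries.

Abbreviate $\mu_{ij}(\mathcal B_{ij}^\tau)$ to $\mu_{ij}(\tau)$, and likewise for the other laws. The unchanged blocks cancel from the likelihood ratio, so
$$K_i=\sum_{j\ne i}\mathbb E\ln\frac{\mu_{ij}(\tau)}{\nu_{ij}^\Xi(\tau)}.$$
This expectation is in the real experiment, where $\Xi$ is independent of $(\pi,\tau)$. We may therefore fix $(\pi,\tau)$ and apply Lemma 4 to the false entries, taking $f$ to be the indicator of $\mathcal B^\tau_{ij}$ with the true entries integrated out under $\tilde P$. This gives
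$$
K_i\le\sum_{j\ne i}\Big[(1+\gamma)\,\mathbb E\ln\frac{\mu_{ij}(\tau)}{\bar\nu_{ij}(\tau)}+\gamma\,\mathbb E\ln\frac1{\mu_{ij}(\tau)}\Big].\tag{7}
$$

Given $\pi$, the first expectation is the divergence between the laws of the board before and after the single block $X_{ij}$ is switched to law $\bar\nu_{ij}$. By data processing, it is at most $\mathrm{KL}(\mu_{ij}\|\bar\nu_{ij})$. Its average over $\pi$ is thus at most
$$ps\,\mathrm{KL}(P\|\tilde P)+8s^2\delta^2\tilde\kappa.$$

The second expectations, summed over all ordered pairs $(i,j)$, equal twice the conditional entropy $H(\tau\mid\pi)$. There are at most $2^{\binom n2sL}$ final boards, so this sum is at most $n^2sL$. Summing (7) over $i$ yields
$$
\frac1m\sum_iK_i\le2r\,\mathrm{KL}(P\|\tilde P)+16\,ns\delta^2\tilde\kappa+\gamma nL .
$$
Here $ns\delta^2=rd^2/k\le rd^2\alpha$ and $\gamma nL=128(2+M)\,dr\alpha\tilde\kappa$. Lemma 3 bounds each term by $Cd^2\varepsilon$. ∎

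It remains to show that the true labels cannot be found among the candidates.

**Lemma 6.** *Let $\hat\pi:[s]\to[k]\cup\{*\}$ be independent of $\pi_i$ given $G$. Let $Z$ count the $a$ with $\hat\pi(a)=\pi_i(a)$. Then $\mathbb E\,2^Z\le e^{2s/\sqrt d}$.*

*Proof.* We may take $\hat\pi$ to be a function of $G$. Write $(k)_s=k(k-1)\cdots(k-s+1)$, and identify injections with their graphs. Then
$$\Pr(\pi_i=\sigma,\ G=G_0)=\frac{\delta^{-s}}{(k)_s}\Pr(\Xi=G_0)\,\mathbf 1\{\sigma\subseteq G_0\}.$$

Fix $T\subseteq[s]$ with $|T|=t$. An injection that agrees with $\hat\pi(G_0)$ on $T$ is determined by its restriction to $[s]\setminus T$. The expected number of injections $[s]\setminus T\to[k]$ contained in $\Xi$ is $(k)_{s-t}\delta^{s-t}$. Hence
$$
\Pr(\hat\pi=\pi_i\text{ on }T)\le\frac{\delta^{-t}}{\prod_{u=1}^t(k-s+u)}\le\frac{(s/d)^t}{t!},
$$
where we used $k-s+u\ge uk/s$ for $u\le s$. Summing over $T$ gives
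$$\mathbb E\,2^Z\le\sum_{t\ge0}\Big(\frac{(s/\sqrt d)^t}{t!}\Big)^2\le e^{2s/\sqrt d}.\qquad∎$$

*Proof of Theorem 1.* For an observation $x$, let $c_x$ and $t_x$ count its partners in $\hat A$ and in $A^*$. Let $y_x$ be the fraction of its $\hat A$-partners that are correct, with $y_x=0$ if $c_x=0$. Put $\bar y=\frac1m\sum_xy_x$.

For each observation $a$ of view $i$, let $\hat\pi(a)$ be the true label of a uniformly chosen $\hat A$-partner, or $*$ if there is none. Let $Z_i$ count the correct guesses. In the real experiment, $\sum_i\mathbb EZ_i=m\,\mathbb E\bar y$.

Partners lie in other views, so Lemma 6 applies in the decoy experiment. The Donsker–Varadhan inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^F$ then gives, in the real experiment,
$$(\ln2)\,\mathbb EZ_i\le K_i+2s/\sqrt d.$$
By Lemma 5 and the choice of $d$,
$$
\mathbb E\bar y\le C\big(d^2\varepsilon+d^{-1/2}\big)\le C\big(\varepsilon^{1/5}+k^{-1/2}\big).\tag{8}
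$$

We finally pass from $\bar y$ to $\mathrm F_1$. Since $y_xc_x\le t_x$, we have $y_xc_x\le\sqrt{c_x\,y_xt_x}$. Cauchy–Schwarz and the AM–GM inequality give
$$
\mathrm F_1=\frac{2\sum y_xc_x}{\sum c_x+\sum t_x}\le\Big(\frac{\sum y_xt_x}{\sum t_x}\Big)^{1/2}.
$$
There are $m$ observations of at most $k$ objects, so $\sum t_x\ge m^2/k-m=m(r-1)$. Also $t_x\sim\mathrm{Bin}(n-1,p)$, so $\mathbb Et_x^2\le r^2+r$. Using $y_x^2\le y_x$ and $r\ge2$,
$$
(\mathbb E\,\mathrm F_1)^2\le\frac{\sqrt{(r^2+r)\,\mathbb E\bar y}}{r-1}\le\sqrt{6\,\mathbb E\bar y}.
$$
Combining this with (8), and restoring the error $1/m$ from the change of laws,
$$
\mathbb E\,\mathrm F_1\le C\big(\varepsilon^{1/20}+k^{-1/8}\big)+\frac1m\le C\Big(r\,\Delta(L/s)\ln^2m+\frac1k\Big)^{1/20}.\qquad∎
$$
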